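# Coefficient Sizes of Non-Extended SOS2 Formulations with Few Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SOS2 constraint with $n$ segments has a mixed integer formulation in which only four inequalities link the continuous and the integer variables. Known formulations of this kind have large coefficients. We ask how large they must be, and how much each additional inequality helps.

Fix $L\ge4$ and consider formulations with $L$ linking inequalities and no continuous auxiliary variables. We show that the smallest possible magnitude of integer coefficients is
$$\Theta\big(n^{(L-1)/((L-2)(L-3))}\big).$$
With real coefficients, the smallest possible error bound constant is $\Theta(n^{2/(L-3)})$. The lower bounds allow any number of general integer variables, and the matching constructions use $n$ 0-1 variables. Three linking inequalities do not suffice when $n\ge6$.

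We also give a formulation with four linking inequalities, one equation on the 0-1 variables, polynomially bounded coefficients and only $O(\log n\log\log n)$ 0-1 variables. None of our formulations is claimed to be ideal.

**Key words:** mixed integer programming; disjunctive constraints; relaxation complexity; lattice polytopes

## 1. Introduction

Many nonconvex constraints can be written as
$$\lambda\in\bigcup_{i=1}^nP(T_i),\qquad P(T):=\{\lambda\in\Delta^V:\lambda_v=0\ \ \forall v\notin T\},\tag{1}$$
where $\Delta^V$ is the standard simplex on a finite set $V$ and $T_i\subseteq V$. The main example is the SOS2 constraint of Beale and Tomlin [3], in which $T_i=\{i,i+1\}$. It models a piecewise linear function with $n$ segments.

A mixed integer programming (MIP) formulation of (1) is *non-extended* if all its auxiliary variables are integer. Following Vielma [15], we call the inequalities that link these variables to $\lambda$ *embedding inequalities*.

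The logarithmic formulation of SOS2 [16] has $2\lceil\log_2n\rceil$ embedding inequalities with coefficients in $\{0,\pm1\}$. It is ideal, meaning that the vertices of its relaxation satisfy the integrality constraints. The zig-zag formulations of [10] have the same number of inequalities.

Vielma [15, Section 4] showed that four embedding inequalities suffice if idealness is given up, and that at least two are needed. The construction uses $n$ 0-1 variables and integer points on a circle of exponential radius, and [15] mentions numerical stability as a possible drawback. Huchette and Vielma [9] later gave a four-inequality formulation with coefficients $O(n^2)$. It requires a special branching rule, but becomes an ordinary MIP formulation if its codes are selected with $n$ 0-1 variables.

For pure integer programs, the number of inequalities is studied in [12] and the role of coefficient size in [8]. We know of no lower bounds on the coefficients in formulations of (1). This paper determines the trade-off between coefficients and inequalities for non-extended formulations of SOS2, through the following contributions.

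1. **Tight bounds for every fixed number of inequalities.** We consider the magnitude of integer coefficients, and the factor by which a small violation of the inequalities can turn into a violation of (1). We call this factor the *sensitivity*. The optimal orders are as follows.

   | Embedding inequalities | 4 | 5 | 6 | fixed $L\ge4$ |
   |---|---|---|---|---|
   | Integer coefficients | $n^{3/2}$ | $n^{2/3}$ | $n^{5/12}$ | $n^{(L-1)/((L-2)(L-3))}$ |
   | Sensitivity | $n^2$ | $n$ | $n^{2/3}$ | $n^{2/(L-3)}$ |

   In both measures, SOS2 with $L$ inequalities behaves like a family of disjoint sets with $L-2$ inequalities.

2. **The minimum number of inequalities.** Four embedding inequalities are necessary for $n\ge6$. This closes the gap in [15, Corollary 3].

3. **Few inequalities, few variables and polynomial coefficients together.** Four embedding inequalities and one further equation are compatible with polynomial coefficients and a nearly logarithmic number of 0-1 variables. However, no fixed number of embedding inequalities allows $(1+o(1))\log_2n$ such variables.

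The exponent for integer coefficients comes from the classical theory of lattice points in convex position [11, 1, 2]. The main difficulty is to attain it for SOS2. Consecutive columns of the formulation must agree in almost all rows, while many coordinate projections must be in convex position at the same time.

We write $[n]:=\{1,\dots,n\}$, $e^j$ for a unit vector, $|x|$ for the Euclidean norm, and $\|A\|$ for the largest absolute value of an entry of $A$. Points are in *convex position* if each is the unique minimizer of some linear function among them. In particular, they are distinct. We let
$$\alpha(s):=\frac{s(s-1)}{s+1}=s-2+\frac2{s+1}.$$
Unless stated otherwise, implied constants depend only on $L$.

Section 2 defines the two measures and characterizes the matrices of formulations. Sections 3 and 4 prove the lower and upper bounds. Section 5 considers the number of variables, and Section 6 lists open questions.

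## 2. Formulations and coefficient complexity

Let $\mathcal T=\{T_i\}_{i=1}^n$ with $n\ge2$. We assume that the sets cover $V$ and that none contains another.

**Definition 1 (Formulation).** A formulation of $\mathcal T$ with $L$ embedding inequalities is a system
$$\lambda\in\Delta^V,\qquad A\lambda\le By+c,\qquad y\in R\cap\mathbb Z^k\tag{2}$$
whose projection onto $\lambda$ is the set in (1). Here $A$ has $L$ rows and $R$ is a polyhedron. We denote the columns of $A$ by $a^v$.

An equation that links $\lambda$ and $y$ counts as two inequalities. There is no restriction on $k$ or $R$, and several values of $y$ may select the same set. Thus Definition 1 includes the non-extended formulations of [15].

**Definition 2 (Coefficient complexity and sensitivity).** Let $\operatorname{cc}_L(\mathcal T)$ be the minimum of $\|A\|$ over formulations (2) in which $A$ is integral.

The *sensitivity* of (2) is the smallest $\sigma$ with the following property. Whenever $\varepsilon>0$, $\lambda\in\Delta^V$ and $y\in R\cap\mathbb Z^k$ satisfy
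$$A\lambda\le By+c+\varepsilon\|A\|\mathbf 1,$$
there is an $i$ with $\sum_{v\notin T_i}\lambda_v\le\sigma\varepsilon$. It is infinite if no such number exists. Let $\operatorname{sc}_L(\mathcal T)$ be the infimum of the sensitivity over all formulations (2), with real coefficients.

Sensitivity is an error bound constant in the spirit of Hoffman [7]. It is unchanged when all embedding inequalities are multiplied by the same positive number.

**Theorem 1.** *Fix $L$.*

1. *If $L\ge2$ and the sets of $\mathcal T$ are pairwise disjoint, then*
$$\operatorname{cc}_L(\mathcal T)=\Theta\big(n^{1/\alpha(L)}\big),\qquad \operatorname{sc}_L(\mathcal T)=\Theta\big(n^{2/(L-1)}\big).$$
2. *If $L\ge4$ and $\mathcal T$ is the SOS2 constraint on $[n+1]$, then*
$$\operatorname{cc}_L(\mathcal T)=\Theta\big(n^{1/\alpha(L-2)}\big),\qquad \operatorname{sc}_L(\mathcal T)=\Theta\big(n^{2/(L-3)}\big).$$

*Each upper bound is attained with $n$ 0-1 variables that add up to one. In the formulations for $\operatorname{cc}_L$, all coefficients, including those of $y$, are integers that satisfy the bound.*

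### 2.1. Certificates

Given $A$, let $S_i\subseteq[L]$ be the set of rows that are constant on the columns in $T_i$.

**Definition 3 (Certificate).** A *certificate* for $T_i$ with *margin* $\gamma>0$ is a vector $\eta\in\mathbb R^L_+$, supported on $S_i$, such that
$$\eta\cdot a^v\ge\eta\cdot a^u+\gamma\qquad\forall u\in T_i,\ v\notin T_i.$$

The next two lemmas are quantitative versions of the multiplier arguments in [15, Propositions 8 and 10].

**Lemma 1.** *Consider a formulation (2).*

1. *Every $T_i$ has a certificate.*
2. *If the sensitivity $\sigma$ is finite, the certificate can be chosen with entries adding up to one and with margin $\|A\|/\sigma$.*
3. *There are $y^1,\dots,y^n\in R\cap\mathbb Z^k$ such that the points $By^i+c$ are in convex position.*

*Proof.* The face $P(T_i)$ is covered by the countably many polytopes $\{\lambda\in P(T_i):A\lambda\le By+c\}$ with $y\in R\cap\mathbb Z^k$. One of them, given by some $y^i$, has the dimension of $P(T_i)$. Let $\lambda^i$ be in its relative interior. Then $\lambda^i$ has support $T_i$, and the set $S$ of rows that are tight at $(\lambda^i,y^i)$ is contained in $S_i$.

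Take $\mu\in P(V\setminus T_i)$ and a small $t>0$. The point $(1-t)\lambda^i+t\mu$ has weight at least $t$ outside every $T_j$, because no other set contains $T_i$. Together with $y^i$, it satisfies all rows outside $S$. It is infeasible, so $S\ne\emptyset$ and
$$\delta(\mu):=\max_{l\in S}\,(A\mu-A\lambda^i)_l>0.$$
Its largest violation is $t\delta(\mu)$. Hence $\delta(\mu)\ge\|A\|/\sigma$ if $\sigma$ is finite.

By the minimax theorem there is $\eta\in\Delta^S$ with
$$\eta\cdot(a^v-A\lambda^i)\ge\min_\mu\delta(\mu)>0\qquad\forall v\notin T_i.$$
This proves the first two statements. For the third, note that for $j\ne i$
$$\eta\cdot(By^i+c)=\eta\cdot A\lambda^i<\eta\cdot A\lambda^j\le\eta\cdot(By^j+c).\qquad\square$$

**Lemma 2.** *Suppose every $T_i$ has a certificate with margin $\gamma$ whose entries add up to at most $\rho$. Let $b^i$ be the componentwise maximum of the columns in $T_i$. Then*
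$$\lambda\in\Delta^V,\qquad A\lambda\le\sum_{i=1}^nb^iy_i,\qquad\sum_{i=1}^ny_i=1,\qquad y\in\{0,1\}^n\tag{3}$$
*is a formulation of $\mathcal T$ with sensitivity at most $\rho\|A\|/\gamma$.*

*Proof.* Every point of $P(T_i)$ is feasible with $y=e^i$. If $\eta$ is the certificate for $T_i$, then every $\lambda\in\Delta^V$ satisfies
$$\gamma\sum_{v\notin T_i}\lambda_v\le\eta\cdot(A\lambda-b^i).$$
The right-hand side is at most $\rho\varepsilon\|A\|$ if no row is violated by more than $\varepsilon\|A\|$. Taking $\varepsilon=0$ gives validity. $\square$

**Example 1.** For SOS2 on $V=[9]$, take
$$A=\begin{pmatrix}4&4&2&2&1&1&0&0&4\\0&0&1&1&2&2&4&4&4\\4&4&4&2&2&1&1&0&0\\4&0&0&1&1&2&2&4&4\end{pmatrix}.$$
The vectors $(0,1),(2,3),(3,2),(1,0)$ on the first two rows are certificates for $T_1,T_3,T_5,T_7$. On the last two rows they are certificates for $T_2,T_4,T_6,T_8$. The largest coefficient is $4$, compared with $25$ in [15, Example 5].

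## 3. Lower bounds on coefficient complexity

We use Andrews' theorem [1]. For $s\ge2$, a full-dimensional polytope $P\subseteq\mathbb R^s$ with integral vertices has $O_s(\operatorname{vol}(P)^{(s-1)/(s+1)})$ vertices.

It follows that a subset of $\mathbb Z^s\cap[-C,C]^s$ in convex position has $O_s(C^{\alpha(s)})$ points. Indeed, a set of affine dimension $s'<s$ can first be projected onto $s'$ coordinates by a map that is injective on its affine hull. If $s'\le1$, it has at most two points.

**Proposition 1.** *Consider a formulation (2) with sensitivity $\sigma$, and let $N_s$ be the number of indices $i$ with $|S_i|\le s$. Then $N_1\le L$. For $2\le s\le L$,*

- *$N_s=O(\|A\|^{\alpha(s)})$ if $A$ is integral, and*
- *$N_s=O(\sigma^{(s-1)/2})$.*

*Proof.* By Lemma 1 no $S_i$ is empty. Fix $S\subseteq[L]$ and consider the indices with $S_i=S$. Let $p^i\in\mathbb R^S$ be the common restriction to $S$ of the columns in $T_i$. For $j\ne i$, the set $T_j$ has an element outside $T_i$. The certificates therefore show that the points $p^i$ are in convex position.

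If $|S|=1$, then $T_i$ is the set on which that row is minimal, so there is at most one such index. This gives $N_1\le L$. The bound for integral $A$ follows from Andrews' theorem by summing over $S$.

For the last bound we use a packing argument like that of Dudley [4]. Assume that $\sigma$ is finite and scale so that $\|A\|=1$. Take certificates $\eta^i\in\Delta^S$ with margin $1/\sigma$. Their existence implies $\sigma\ge1/2$. For $i\ne j$,
$$(\eta^i-\eta^j)\cdot(p^j-p^i)\ge2/\sigma.$$
Let $\pi$ be the orthogonal projection onto $\mathbf 1^\perp$ and put $u^i=\pi(p^i)-\eta^i$. Since $\eta^i-\eta^j\in\mathbf 1^\perp$,
$$|u^j-u^i|^2\ge4(\eta^i-\eta^j)\cdot\pi(p^j-p^i)\ge8/\sigma.$$
The points $u^i$ lie in one hyperplane of $\mathbb R^S$ and have norm at most $\sqrt L+1$. Comparing volumes shows that there are $O(\sigma^{(|S|-1)/2})$ of them. $\square$

Taking $s=L$ gives the lower bounds in Theorem 1(1). For SOS2, two rows are unavailable to the certificates.

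**Lemma 3.** *In every formulation of SOS2, $|S_i|\le L-2$ for $2\le i\le n-1$.*

*Proof.* Apply the certificate for $T_{i+1}$ to $v=i$. It gives a row $l$ with $a^i_l>a^{i+1}_l$. Apply the certificate for $T_{i-1}$ to $v=i+1$. It gives a row $l'$ with $a^{i+1}_{l'}>a^i_{l'}$. These rows are different and lie outside $S_i$. $\square$

Thus $N_{L-2}\ge n-2$, which gives the lower bounds in Theorem 1(2). If $L\le3$, we get $n-2\le N_1\le3$. Together with the four-inequality formulation of [15], this yields the following.

**Corollary 1.** *For $n\ge6$, the minimum number of embedding inequalities in a formulation of SOS2 on $[n+1]$ is four. In the notation of [15], $\operatorname{rc}_M(\mathcal T)=4$.*

## 4. Optimal formulations

### 4.1. Caps and the disjoint case

**Definition 4 (Cap).** A finite set $\Sigma\subseteq\mathbb R\times\mathbb R^m$ is a *cap* with *margin* $\gamma>0$ if every $(q,w)\in\Sigma$ has a *slope* $\theta\in[-1,1]^m$ such that
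$$q'+\theta\cdot w'\ge q+\theta\cdot w+\gamma\qquad\forall(q',w')\in\Sigma\setminus\{(q,w)\}.$$

**Lemma 4.** *Fix $m\ge1$. For every integer $C\ge2$, the set $[0,mC]\times\{0,\dots,C\}^m$ contains*

1. *an integral cap with $\Omega_m(C^{\alpha(m+1)})$ points, and*
2. *a cap with $(C+1)^m$ points and margin $1/(2C)$.*

*Proof.* Bárány and Larman [2] proved that the integer hull of the ball of radius $\rho$ about the origin in $\mathbb R^s$ has $\Theta_s(\rho^{\alpha(s)})$ vertices. Take $s=m+1$ and $\rho=\lfloor C/2\rfloor$, and translate these vertices into $\{0,\dots,C\}^s$.

Each vertex uniquely minimizes a linear function whose largest coefficient in absolute value is $\pm1$. For at least a $1/(2s)$ fraction of the vertices, this coefficient has the same position and sign. After permuting coordinates and possibly reflecting one of them, these vertices form a cap.

For the second statement, take the points $(|w|^2/(2C),w)$ with slopes $-w/C$. The difference of the two values in Definition 4 is $|w'-w|^2/(2C)$. $\square$

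Suppose the sets $T_i$ are disjoint. Take a cap with $m=L-1$ and at least $n$ points, and assign a different point $(q,w)$ to each $T_i$. Let
$$a^v=\Big(q-\sum_jw_j,\ w\Big)\qquad\forall v\in T_i.$$
Then $(1,\mathbf 1+\theta)$ is a certificate for $T_i$ with the margin of the cap, and $\|A\|=O(C)$.

The first cap of Lemma 4 allows $C=O(n^{1/\alpha(L)})$. The second allows $C=O(n^{1/(L-1)})$ and gives sensitivity $O(C^2)$ by Lemma 2. This completes the proof of Theorem 1(1).

### 4.2. SOS2 constraints

We divide the rows into $L-4$ *slow* rows and two *registers* of two rows each. While the slow rows stay constant, the registers take turns running through one slice of a cap, as in Example 1.

We also have to move between slices. The slow row that changes in such a move cannot appear in the certificate, and spending another row on a copy of it would worsen the exponent. Instead, we recover its value from the difference of two remainders stored in the registers.

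**Proposition 2.** *Let $L\ge4$, and let $\Sigma\subseteq[0,LC]\times\{0,\dots,C\}^{L-3}$ be a cap with margin $\gamma$. For $2\le n\le2|\Sigma|$ there is an $L\times(n+1)$ matrix $A$ such that*

- *$\|A\|=O(C)$, and $A$ is integral if $\Sigma$ is, and*
- *each $T_i=\{i,i+1\}$ has a certificate with entries $O(1)$ and margin $\min\{\gamma,1/(2C)\}$.*

*Proof.* It suffices to construct at least $2|\Sigma|+1$ columns, since we can then keep the first $n+1$. Let $d=L-4$ and $Z=\{0,\dots,C\}^d$, which is a single point if $d=0$. Write the points of $\Sigma$ as $(q,r,z)$ with $z\in Z$, and their slopes as $(\theta_0,\theta_1,\dots,\theta_d)$.

*Step 1: Auxiliary caps.* Consider points $(q,r,z)$ with $z\in Z$ on the surface
$$2Cq+r=|z|^2.\tag{4}$$
For $\bar z\in Z$, take the slope $\theta_0=1/(2C)$ and $\theta_j=-\bar z_j/C$ for $j\in[d]$. On (4) we have
$$q+\theta_0r+\sum_{j=1}^d\theta_jz_j=\frac{|z-\bar z|^2-|\bar z|^2}{2C}.\tag{5}$$
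Hence any set of such points with distinct $z$ is a cap with margin $1/(2C)$.

Let $q(z)$ and $r(z)$ be the quotient and remainder of $|z|^2$ on division by $2C$. Both are $O(C)$. The points
$$(q(z),r(z),z)\qquad\text{and}\qquad(q(z),\ r(z)+2z_j+1,\ z+e^j)$$
both satisfy (4).

*Step 2: Placing several caps in one register.* For a *tag* $\tau\in\{3,6,\dots,3d+9\}$, define
$$\Phi_\tau(q,r,z)=K(\tau^2,-2\tau)+\Big(q-\tau r-2\sum_{j=1}^dz_j,\ r\Big)\in\mathbb R^2.$$
Here $K$ is $C$ times a sufficiently large integer that depends only on $L$. Until $K$ is fixed at the end of the proof, the constants in $O(C)$ do not depend on it.

For a tag $\tau$ and a slope $\theta$, consider the linear function
$$F_{\tau,\theta}(z,x)=x_1+(\tau+\theta_0)x_2+\sum_{j=1}^d(2+\theta_j)z_j.$$
Its coefficients are positive and $O(1)$. Substitution gives
$$F_{\tau,\theta}\big(z,\Phi_\tau(q,r,z)\big)=\text{const}+q+\theta_0r+\sum_{j=1}^d\theta_jz_j.\tag{6}$$
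If a point $x$ with tag $\tau$ is replaced by one with tag $\tau'\ne\tau$, then $x_1+(\tau+\theta_0)x_2$ increases by at least
$$K\big((\tau'-\tau)^2-2\theta_0(\tau'-\tau)\big)-O(C)\ \ge\ 3K-O(C).\tag{7}$$
This uses only $|\theta_0|\le1$ and $|\tau'-\tau|\ge3$.

*Step 3: The columns.* Put $\tau_j=3j+6$ for $j\in[d]$, and let $\tau^*=3d+9$ be the largest tag. Order $Z$ along a Hamiltonian path of the grid, so that consecutive points differ by a unit vector.

For $z\in Z$, let $m_1,\dots,m_t$ list the points $\Phi_3(q,r,z)$ with $(q,r,z)\in\Sigma$, together with $\Phi_6(q(z),r(z),z)$. The extra point ensures that $t\ge1$.

We also give $z$ an *entry point* $m_0$ and an *exit point* $m_{t+1}$. Suppose a step of the path joins $z^-$ and $z^+=z^-+e^j$, in either order. Define
$$x^-=\Phi_{\tau_j}\big(q(z^-),r(z^-),z^-\big),\qquad x^+=\Phi_{\tau^*}\big(q(z^-),\,r(z^-)+2z^-_j+1,\,z^+\big).$$
If the step goes up, $x^-$ is the exit point of $z^-$ and $x^+$ is the entry point of $z^+$. If it goes down, $x^+$ is the exit point of $z^+$ and $x^-$ is the entry point of $z^-$. For the entry point of the first $z$ and the exit point of the last $z$, use $\Phi_{\tau^*}(q(z),r(z),z)$.

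Columns have the form $(z,x,x')\in\mathbb R^d\times\mathbb R^2\times\mathbb R^2$. Each $z$ contributes the consecutive columns
$$(z,m_1,m_0),\ (z,m_1,m_1),\ (z,m_2,m_1),\ \dots,\ (z,m_t,m_t),\ (z,m_{t+1},m_t).$$
Between two consecutive groups we insert two *bridge columns*. With $\hat x^+=x^++(4,0)$, these are
$$\begin{aligned}&(z^-,x^-,\hat x^+),\ (z^+,x^-,x^+)&&\text{for a step up},\\&(z^+,x^+,x^-),\ (z^-,\hat x^+,x^-)&&\text{for a step down}.\end{aligned}$$
There are at least $2|\Sigma|+1$ columns, and they are integral if $\Sigma$ is.

*Step 4: Consecutive columns with the same $z$.* Two such columns agree in one register. We treat the first register; the argument for the second is identical.

Call the pairs $(z,m_i)$ that occur in this register *regular*. Apart from the last exit point, each regular pair occurs in exactly two columns, which are consecutive. The regular pairs with a given tag come from a cap. For tag $3$ this cap is $\Sigma$. For any other tag it consists of points of (4) with distinct $z$.

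Let $\tau$ and $\theta$ be the tag and slope of the pair shared by our two columns. By (6) and (7), this pair minimizes $F_{\tau,\theta}$ among the regular pairs with the required margin.

The other pairs in the register have the form $(z^+,x^-)$ or $(z^-,\hat x^+)$. They satisfy
$$\begin{aligned}F_{\tau,\theta}(z^+,x^-)-F_{\tau,\theta}(z^-,x^-)&=2+\theta_j\ge1,\\F_{\tau,\theta}(z^-,\hat x^+)-F_{\tau,\theta}(z^+,x^+)&=2-\theta_j\ge1.\end{aligned}$$
So the value at each of them exceeds the value at some regular pair by at least one. Hence $F_{\tau,\theta}$ is a certificate.

*Step 5: The two columns of a bridge.* Consider a step up from $\bar z$ in direction $j$. Its bridge columns differ only in the rows $z_j$ and $x'_1$. Let $\theta$ be the slope for $\bar z$ from Step 1, and define
$$G(z,x,x')=F_{\tau_j,\theta}(z,x)+(2+\theta_j)\Big(\frac{x'_2-x_2}{2}-z_j\Big).$$
This function involves neither $z_j$ nor $x'_1$. The coefficient of $x'_2$ lies in $[1/2,1]$. The coefficient of $x_2$ is $\tau_j+\theta'_0$, where
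$$\theta'_0=\theta_0-(2+\theta_j)/2\in[-1,0].$$
Thus all coefficients of $G$ are nonnegative and $O(1)$. We compare its value on our bridge with its value on three kinds of columns.

- *The first register has a tag other than $\tau_j$.* Apply (7) with $\theta'_0$. Since $\tau^*$ is the largest tag, $x'_2$ is at most $O(C)$ below its value on our bridge. Therefore $G$ is larger by at least $3K-O(C)$.
- *The column is a bridge column of a step up from some $z$ in direction $j$.* Both columns of that bridge have the same value of $G$. At the first of them,
$$\frac{x'_2-x_2}{2}-z_j=\frac12-K(\tau^*-\tau_j),$$
which does not depend on $z$. By (5) and (6), $G$ is larger by exactly $|z-\bar z|^2/(2C)$.
- *The column immediately precedes such a bridge.* It differs from the next column only in the second register, which holds $m_t$ and has tag at most $6$. So its $x'_2$ exceeds that of the next column by at least $6K-O(C)$. By the previous case, $G$ is larger by at least $3K-O(C)$.

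These cases cover all columns, so $G$ is a certificate with margin $1/(2C)$.

For a step down, exchange the two registers. In the third case, use the column that follows the bridge, whose first register holds $m_1$.

Finally, fixing $K$ as a large enough multiple of $C$ gives $\|A\|=O(C)$. $\square$

*Proof of the upper bounds in Theorem 1(2).* Apply Proposition 2 and Lemma 2 to the caps of Lemma 4 with $m=L-3$. The integral cap has at least $n/2$ points for some $C=O(n^{1/\alpha(L-2)})$. The second cap has at least $n/2$ points for some $C=O(n^{1/(L-3)})$, and it gives sensitivity $O(C^2)$. $\square$

### 4.3. Triangulations and piecewise linear functions

A grid triangulation divides each unit square of $V=[m+1]^2$ into two triangles. The vertex sets of its $n=2m^2$ triangles define the constraint (1) for a piecewise linear function of two variables. Here we determine the reciprocal of the exponent up to an additive constant.

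**Corollary 2.** *For fixed $L\ge18$ and every grid triangulation $\mathcal T$,*
$$\operatorname{cc}_L(\mathcal T)=\Omega\big(n^{1/(L-4)}\big)\qquad\text{and}\qquad\operatorname{cc}_L(\mathcal T)=O\big(n^{1/(L-17)}\big).$$

*Proof.* At least $2m^2-4m$ triangles have a neighbor across each edge. Let $T_i=\{u,v,w\}$ be one of them. The certificate of the neighbor across $\{u,w\}$ gives a row $l$ with $a^v_l>a^u_l=a^w_l$. The three edges give three different rows, so $|S_i|\le L-3$. The lower bound follows from Proposition 1 and $\alpha(L-3)\le L-4$.

For the upper bound, let $L'=\lfloor(L-8)/2\rfloor$. For each of the two coordinates, use an integral SOS2 matrix with $L'$ rows from Theorem 1. Its entries are $O(m^{2/(L-17)})$, because $\alpha(L'-2)\ge L'-4\ge(L-17)/2$. For each square, a sum of two SOS2 certificates is minimized exactly on that square.

Number the two triangles in each square. Color a triangle by its number and by the parities of the coordinates of its square. For each of the eight colors, add a row that is $0$ on the vertices of triangles of that color and $1$ elsewhere. Squares with the same parities are disjoint. Hence adding the row of a triangle's color to the sum for its square gives a certificate, and Lemma 2 applies. $\square$

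## 5. Formulations with few 0-1 variables

Formulation (3) has $n$ 0-1 variables. We now reduce this number to nearly $\log n$. The coefficients remain polynomial, though with a larger exponent, and a single equation still suffices for the 0-1 variables. We write $\log^{(h)}$ for the logarithm iterated $h$ times, with $\log^{(0)}b=b$.

The right-hand sides will be points $(X,X^2)$ written in binary. Such points were used in [13] to construct 0-1 polytopes with large planar projections. What remains is to enforce the squaring with one equation that has small coefficients. We use the Chinese remainder theorem recursively, an idea familiar from fast multiplication [14].

**Definition 5 (Squaring system).** A *$b$-bit squaring system* consists of linear equations in 0-1 variables and two linear forms $X$ and $Y$, all with integer coefficients. The values of $(X,Y)$ on its solutions must be exactly the pairs $(x,x^2)$ with $x\in\{0,\dots,2^b-1\}$.

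Write the equations as $E_s(y)=0$. Let $M_s$ be two plus the sum of the absolute values of the coefficients of $E_s$, including the constant term. The *weight* of the system is $\sum_s\log_2M_s$.

**Lemma 5.** *For fixed $h\ge1$ and large $b$, there is a $b$-bit squaring system with $O_h(b\log^{(h-1)}b)$ variables and weight $O_h(b)$. The coefficients of $X$ and of $Y$ are nonnegative and add up to at most $8^b$.*

*Proof.* At level $0$, use one variable $y_x$ for each value $x$. Impose $\sum_xy_x=1$, and let $X=\sum_xxy_x$ and $Y=\sum_xx^2y_x$. This system has $2^b$ variables and weight $O(b)$.

At level $h\ge1$, let $p_1,\dots,p_t$ be the shortest initial sequence of primes whose product $M$ is at least $4^b$. Chebyshev's estimates give $p_t=O(b)$ and $t=O(b/\log b)$, so $M=O(b4^b)$. Choose $g_i\in\{0,\dots,M-1\}$ congruent to $1$ modulo $p_i$ and to $0$ modulo the other primes.

Let $b'=\lceil\log_2p_t\rceil$. Take $t$ copies of the level $h-1$ system for $b'$ bits, with forms $X_i$ and $Y_i$. Introduce binary expansions $X$ with $b$ bits, $Y$ with $2b$ bits, and $U,W$ with $2b'+\lceil\log_2t\rceil$ bits each. Add the equations
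$$X+MU=\sum_{i=1}^tg_iX_i,\qquad Y+MW=\sum_{i=1}^tg_iY_i.$$

In every solution, $Y\equiv Y_i=X_i^2\equiv X^2\pmod{p_i}$ for all $i$. Both $Y$ and $X^2$ lie in $[0,M)$, so $Y=X^2$. Conversely, given $X$, take $Y=X^2$ and $X_i=X\bmod p_i$. The equations then determine nonnegative integers $U,W<t4^{b'}$.

The weight is $t\cdot O_h(b')+O(b)=O_h(b)$. The number of variables satisfies
$$k_h(b)=O(b)+O(b/\log b)\,k_{h-1}(b').$$
Since $k_0(b')=O(b)$, we get $k_1(b)=O(b^2)$. The bound for larger $h$ follows by induction from $b'=\log_2b+O(1)$. $\square$

The next theorem has the same hypothesis and number of inequalities as [15, Proposition 10]. SOS2 is the case $\chi=2$, and grid triangulations satisfy the hypothesis with $\chi=8$.

**Theorem 2.** *Fix $\chi,h\ge1$. Suppose $\mathcal T$ can be partitioned into $\chi$ classes, each consisting of pairwise disjoint sets. For large $n$, $\mathcal T$ has a formulation with*

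- *$2\chi$ embedding inequalities,*
- *$O(\log n\cdot\log^{(h)}n)$ 0-1 variables, subject to one further equation, and*
- *integer coefficients of magnitude $n^{O(1)}$.*

*The implied constants depend only on $\chi$ and $h$.*

*Proof.* Take the system of Lemma 5 with $b=\lceil\log_2n\rceil$. Add 0-1 variables $w_1,\dots,w_\chi$ with $\sum_jw_j=1$. Let $f_j(v)=i-1$ if $v$ lies in a set $T_i$ of class $j$, and let $f_j(v)=2^b$ if it lies in no such set. For each $j\in[\chi]$, impose
$$\sum_vf_j(v)\lambda_v\ge X-2^b(1-w_j),\qquad\sum_vf_j(v)^2\lambda_v\le Y+4^b(1-w_j).$$

If $w_j=0$, both inequalities hold for all $\lambda\in\Delta^V$. If $w_j=1$, then $X\ge0$ and $Y=X^2$ give
$$\sum_v\lambda_v(f_j(v)-X)^2\le X^2-2X^2+X^2=0.$$
So $T_{X+1}$ is a set of class $j$ and contains the support of $\lambda$. Conversely, every point of $P(T_i)$ is feasible with $X=i-1$ and the appropriate class.

It remains to combine the equations on the 0-1 variables, which we do by classical aggregation (e.g. [6]). Replace them by
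$$\sum_sM_1\cdots M_{s-1}\,E_s(y)=0.$$
On 0-1 points we have $|E_s(y)|<M_s$. Reducing modulo $M_1$ therefore gives $E_1(y)=0$. Dividing by $M_1$ and repeating gives the other equations. The total weight is $O(b)$, so the new coefficients are $2^{O(b)}=n^{O(1)}$. $\square$

The $\lceil\log_2n\rceil$ variables of the logarithmic formulation cannot be matched with a fixed number of inequalities, whatever the coefficients.

**Proposition 3.** *Fix $L$. If the integer variables of a formulation (2) are all 0-1, then*
$$k\ge\Big(1+\frac1{(L+1)2^L}\Big)\log_2n-O(1).$$

*Proof.* Take $y^1,\dots,y^n$ from Lemma 1(3), and divide the $k$ coordinates into $L+1$ nearly equal blocks. Each $y^i$ defines an edge of an $(L+1)$-partite hypergraph, whose vertices are the 0-1 patterns on the blocks.

Suppose this hypergraph contains a complete $(L+1)$-partite hypergraph with two vertices in each part. The corresponding points $By^i+c$ have the form $g^0+\sum_{s\in J}g^s$ for $J\subseteq[L+1]$, with $g^s\in\mathbb R^L$. There is a nontrivial relation $\sum_{s=1}^{L+1}\mu_sg^s=0$.

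By convex position, some $\eta$ is uniquely maximized at the point with $J=\{s:\mu_s>0\}$. Then $\eta\cdot g^s>0$ for $s\in J$, and $\eta\cdot g^s<0$ for the other $s$. This gives $\eta\cdot\sum_s\mu_sg^s>0$, a contradiction.

Erdős [5] proved that an $(L+1)$-uniform hypergraph on $N$ vertices without this subhypergraph has $O(N^{L+1-2^{-L}})$ edges. Here $N=O(2^{k/(L+1)})$, and the claim follows by taking logarithms. $\square$

## 6. Further questions and future work

The two upper bounds for SOS2 in Theorem 1 use different caps. We have not shown that one formulation attains both. The exact exponents for grid triangulations also remain open, and it is not clear whether they depend on the triangulation.

Theorem 2 and Proposition 3 leave a slowly growing gap in the number of variables. It would be interesting to know whether $O(\log n)$ 0-1 variables are compatible with polynomial coefficients and a constant number of constraints other than variable bounds.

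Finally, we have not tested these formulations computationally, and the constants in Proposition 2 were not optimized. The lower bounds do have a direct consequence for modeling: every non-extended formulation of SOS2 with four embedding inequalities has sensitivity $\Omega(n^2)$, however its coefficients and encoding are chosen.

## References

[1] G. E. Andrews. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* 106 (1963), 270–279.

[2] I. Bárány and D. G. Larman. The convex hull of the integer points in a large ball. *Math. Ann.* 312 (1998), 167–181.

[3] E. M. L. Beale and J. A. Tomlin. Special facilities in a general mathematical programming system for non-convex problems using ordered sets of variables. In *OR 69*, Tavistock, 1970, 447–454.

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10 (1974), 227–236.

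[5] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2 (1964), 183–190.

[6] F. Glover and R. E. Woolsey. Aggregating diophantine equations. *Z. Oper. Res.* 16 (1972), 1–10.

[7] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.

[8] C. Hojny. Strong IP formulations need large coefficients. *Discrete Optim.* 39 (2021), 100624.

[9] J. Huchette and J. P. Vielma. A mixed-integer branching approach for very small formulations of disjunctive constraints. arXiv:1709.10132.

[10] J. Huchette and J. P. Vielma. Nonconvex piecewise linear functions: Advanced formulations and simple modeling tools. arXiv:1708.00050.

[11] V. Jarník. Über die Gitterpunkte auf konvexen Kurven. *Math. Z.* 24 (1926), 500–518.

[12] V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154 (2015), 407–425.

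[13] U. Kortenkamp, J. Richter-Gebert, A. Sarangarajan and G. M. Ziegler. Extremal properties of 0/1-polytopes. *Discrete Comput. Geom.* 17 (1997), 439–448.

[14] A. Schönhage. Multiplikation großer Zahlen. *Computing* 1 (1966), 182–196.

[15] J. P. Vielma. Embedding formulations and complexity for unions of polyhedra. arXiv:1506.01417. Numbering refers to the version of June 2015. A revised version appeared in *Management Sci.* 64 (2018), 4721–4734.

[16] J. P. Vielma and G. L. Nemhauser. Modeling disjunctive constraints with a logarithmic number of binary variables and constraints. *Math. Program.* 128 (2011), 49–72.
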